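# ON THE COMMUNICATION COMPLEXITY OF POORLY ATTUNED SYSTEMS OF LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The attunement number of a linear system $Ax=b$ counts the Newton iterations needed to solve it. We show that it also governs the communication needed by any method. Let two processors each hold half the rows of an $n\times n$ system with attunement number at most $l$, where $\log^7 n\le l\le n^{O(1)}$. Then $O(n^2l)$ bits suffice to reduce the relative residual to $1/2$, and every randomized protocol, with any number of rounds, needs $\Omega(n^2l/\log^4 n)$ bits in the worst case. Thus, although the answer has only $O(nl)$ bits, it is nearly optimal to transmit the whole matrix at the working precision of Newton's method. The hard matrices have $l$-bit entries and condition number $2^{\Theta(l)}$. Lower bounds for word-local VLSI circuits, multipass algorithms, and distributed quadratic minimization follow.

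**Key words:** attunement number; communication complexity; condition number; Hausdorff-Young inequality; Newton's method; area-time tradeoffs

## 1. Introduction

Newton's method solves a well-conditioned linear system in polylogarithmic parallel time [PR85]. Hornick, Preparata, and Tiwari [HPT87] observed that its cost really depends on the matrix and the known vector together, through the *attunement number*. A system with attunement number $l$ is solved to constant relative error in $l$ iterations, on words of $O(l+\log n)$ bits.

The method manipulates whole matrices of such words, about $n^2l$ bits, to produce a single vector of about $nl$ bits. One may hope that an algorithm designed for one known vector could move far less data. This is so when long words are needed only because high accuracy is wanted. For a well-conditioned matrix, one transmits a crude copy and applies iterative refinement, and each further bit of accuracy costs about $n$ bits (see [G+24]). The question is whether poor attunement can be overcome as cheaply.

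The published lower bounds known to us do not decide this. Those quadratic in $n$ for unrestricted interaction concern exact problems: testing singularity [CS91], computing an entry of the inverse with real-valued messages [LT93], or producing the exact rational solution, which is itself as long as the matrix [VWW20]. For approximate solutions, Dagan, Kur, and Shamir [DKS19] proved an $\Omega(n^2)$ bound for one-way communication, and Ghadiri et al. [G+24] proved interactive bounds proportional to the length of the answer. The bounds of [BHSW20] and [DEM26] apply to algorithms restricted to matrix-vector products. One obstacle to a general bound is that a proposed solution can be checked with only $O(nl)$ bits.

Informally, our argument hides a well-conditioned system among the digits of an ill-conditioned one. There are about $l/\log n$ hiding places, and a protocol cannot tell which has been used. It therefore devotes only a small fraction of its communication to the hidden system. But no protocol can solve the hidden system without revealing nearly $n^2$ bits about it.

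Our main results, for $\log^7n\le l\le n^{O(1)}$, are: (i) the randomized communication complexity of systems with attunement number at most $l$ lies between $\Omega(n^2l/\log^4n)$ and $O(n^2l)$; (ii) the lower bound persists, with $\log^6 n$ in place of $\log^4 n$, for every balanced partition of the entries, so word-local VLSI circuits satisfy $\text{area}\times\text{time}^2=\Omega(n^4l^2/\log^{12}n)$. We do not know whether the logarithmic factors can be removed.

Several tools are borrowed. Section 3 rests on Beckner's inequality [Bec75] and a formula of Haagerup and Thorbjørnsen [HT03]. Varying the correlation between the two inputs is an idea from [CR12], and imaginary correlations are used for bilinear Fourier inequalities in [CLWW26]. Our measure of information is essentially that of [PP16]. The sharing of a product in Section 4 resembles [Bea91], and averaging information over hiding places goes back to [CSWY01]. The estimate in Appendix A is in the spirit of Falconer's projection theorem [F82] and of the Radon transform argument in [G+24].

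## 2. Our Model

Logarithms are binary, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. All dimensions are assumed sufficiently large.

We take $A\in\mathbb R^{n\times n}$ to be scaled so that its entries lie in $[-1,1]$ and $\|A\|\ge1$. Newton's method starts from $\alpha A^T$, where $\alpha=\|A^TA\|_\infty^{-1}$, so that $n^{-2}\le\alpha\le\|A\|^{-2}\le 1$. The attunement number of [HPT87] is

$$a(A,b,\varepsilon)=\min\{l:\ \|(I-\alpha AA^T)^{2^l}b\|\le\varepsilon\|b\|\}.$$

By [HPT87, Lemma 1], the $l$th approximate inverse has singular values $[1-(1-\alpha\sigma^2)^{2^l}]/\sigma\le 2^{l/2}$, where $\sigma$ ranges over the nonzero singular values of $A$. Hence the $l$th approximate solution satisfies $\|x_l\|\le2^{l/2}\|b\|$. The definition also gives

$$\|A^{-1}\|\le 2^{l/2}/(2n)\quad\Longrightarrow\quad a(A,b,1/4)\le l\ \text{ for all } b. \tag{1}$$

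In the problem $\mathrm{LIN}(n,l)$, processor 1 holds the first $\lceil n/2\rceil$ rows of $A$, processor 2 holds the others, and both know $b$. It is promised that $a(A,b,1/4)\le l$. With probability at least $2/3$, they must find $x$ such that $\|Ax-b\|\le\|b\|/2$. Each component of $x$ is delivered by a processor designated in advance. Local computation and public coins are free, and the cost is the worst-case number of bits exchanged.

**Theorem 1:** $\mathrm{LIN}(n,l)$ can be solved deterministically with $n^2(l/2+\log n+O(1))$ bits.

*Proof:* The processors exchange their rows, rounded so that the resulting matrix $\tilde A$ satisfies $\|\tilde A-A\|\le2^{-l/2}/8$. By a common rule, they minimize $\|\tilde Ax-b\|$ over the ball $\|x\|\le2^{l/2}\|b\|$. This ball contains $x_l$, so the minimum is at most $3\|b\|/8$, and the true residual is at most $\|b\|/2$. □

The rest of the paper shows that this protocol is nearly optimal.

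**Theorem 2:** Fix $c>0$, and let $\log^7n\le l\le n^c$. Every protocol for $\mathrm{LIN}(n,l)$ has cost $\Omega(n^2l/\log^4n)$. This holds even if the protocol need only attain relative residual $3/5$, and only on systems whose entries are multiples of $2^{-l}$, with $1/2\le\|b\|\le1$ and $\|A^{-1}\|\le2^{2l/5}$.

Implied constants may depend on $c$. The proof uses an auxiliary problem and an auxiliary measure of cost.

Let $m$ be even, and let $\omega$ be the power of two in $[m^5,2m^5)$. In the problem $\mathrm{SUM}(m)$, the processors hold $m\times m$ matrices $X$ and $Y$, respectively, whose entries are multiples of $1/\omega$ in $[-1,1]$. Both know a unit vector $u$. It is promised that $\|(X+Y)^{-1}\|\le m^2$. The transcript, together with $u$ and the public coins, must determine a vector $w$ with $\|(X+Y)w-u\|\le3/4$.

Consider a protocol with public and private coins. Once $u$ and the public coins are fixed, the probability of a transcript $\tau$ factors as $a_\tau(X)b_\tau(Y)$. We say that the protocol has *leakage* at most $\lambda$ if, for every such choice,

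$$\sum_\tau\ \sup_{X,Y}\ a_\tau(X)\,b_\tau(Y)\le2^\lambda .$$

The supremum includes pairs that violate the promise. Two rules follow directly from the definition. Appending $t$ bits to a protocol increases its leakage by at most $t$. If protocols are run in succession with fresh coins, each chosen according to the earlier transcripts, then their leakage bounds add.

## 3. Analysis of Well-Conditioned Systems

In this section, we show that $\mathrm{SUM}(m)$ requires nearly quadratic leakage. We give the processors Gaussian matrices with a small *imaginary* correlation. The output of a protocol with low leakage then still has a moderate mean, whereas the resolvent of the sum of the matrices does not.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. For $0<\theta\le1/2$, put $q=1+\theta^2$, let $q'=q/\theta^2$ be the conjugate exponent, and define

$$\varphi(x,y)=(2\pi)^{-N}q^{-N/2}\exp\Big(-\frac{\|x\|^2+\|y\|^2-2i\theta\langle x,y\rangle}{2q}\Big).$$

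Note that $|\varphi|$ is $q^{N/2}$ times the density of $2N$ independent Gaussians of variance $q$.

**Lemma 1:** For bounded measurable $f$ and $g$,
$$\Big|\iint f(x)g(y)\varphi(x,y)\,dx\,dy\Big|\le\|f\|_{L^q(\gamma)}\|g\|_{L^q(\gamma)}.$$

*Proof:* Beckner's theorem [Bec75] states that, for $1<q\le 2$, the Fourier transform with kernel $e^{2\pi i\langle x,\xi\rangle}$ has norm $(q^{1/q}/q'^{1/q'})^{N/2}$ from $L^q(\mathbb R^N)$ to $L^{q'}(\mathbb R^N)$. Apply it to $f(x)e^{-\|x\|^2/(2q)}$, substitute $\xi=\theta y/(2\pi q)$, and use Hölder's inequality in $y$. The resulting constant is the $N$th power of

$$(2\pi)^{-1}q^{-1/2}\,(2\pi)^{1/q}\,(2\pi q/\theta)^{1/q'}\,(q^{1/q}/q'^{1/q'})^{1/2}=1.\quad □$$

Now let $d=m/2$, $N=d^2$, and $\theta=40(\log d)/d$. Identify $\mathbb R^N$ isometrically with the $d\times d$ Hermitian matrices under the Frobenius norm. We write $H_1,H_2$ for the arguments of $\varphi$, and put $H=(H_1+H_2)/\sqrt2$. For a matrix $G$ with law $\gamma$ and real $s$, we have [HT03, Sections 2 and 3]

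$$\mathbb E\operatorname{tr}e^{isG}=e^{-s^2/2}\mathcal L(s^2),\qquad \Pr[\|G\|>3\sqrt d]\le2de^{-d/2}, \tag{2}$$

where $\mathcal L$ is the Laguerre polynomial $L^{(1)}_{d-1}$.

**Lemma 2:** There is an $s\in[\sqrt d,\sqrt{2d}]$ such that $\big|\iint(e^{isH})_{11}\,\varphi\big|\ge d^3/8$.

*Proof:* Put $t=1+i\theta$. In the variables $(H_1\pm H_2)/\sqrt2$, the function $\varphi$ is a product of Gaussian densities with the complex variances $t$ and $\bar t$. By (2), unitary invariance, and analytic continuation to $\operatorname{Re}t>0$, the integral equals $d^{-1}e^{-ts^2/2}\mathcal L(ts^2)$.

We use the following classical facts [Sz75, Chapters 3 and 5]. We have $\mathcal L(x)=d\prod_k(1-x/x_k)$, with positive zeros satisfying $\sum_k1/x_k=(d-1)/2$. The function $\psi(x)=xe^{-x/2}\mathcal L(x)$ satisfies $\psi''+V\psi=0$, where $V=d/x-1/4$.

The product formula gives $\psi(1/d)\ge1/4$. On $(0,4d)$, the derivative of $\psi^2+\psi'^2/V$ is $-\psi'^2V'/V^2\ge0$. Hence $|\psi|\ge1/4$ at every critical point in $[1/d,4d)$. Since $V\ge1/4$ on $(0,2d]$, Sturm's comparison theorem places a zero in each closed subinterval of length $2\pi$. Consequently, $[d,d+14]$ contains a critical point $x^*$, and at least $\lfloor2\theta d/7\rfloor\ge\theta d/4$ zeros lie within $\theta d$ of $x^*$.

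Replacing $x^*$ by $tx^*$ multiplies the distance to each of these zeros by at least $\sqrt2$, and decreases the distance to no zero. With $s^2=x^*$, the integral therefore has modulus at least $2^{\theta d/8}/(4dx^*)\ge d^3/8$. □

**Theorem 3:** A protocol that solves $\mathrm{SUM}(m)$ with probability at least $1/2$ on every valid input has leakage $\Omega(m^2/\log^3m)$.

*Proof:* Let the leakage be $\lambda$. Let $\mathcal G$ be the product set on which $\|H_1\|,\|H_2\|\le4\sqrt d$. Fix $z$ on the boundary of the rectangle $|\operatorname{Re}z|\le7\sqrt d$, $|\operatorname{Im}z|\le1/\sqrt d$. On $\mathcal G$ we have $\|H\|\le6\sqrt d$, and so $\|(zI-H)^{-1}\|\le\sqrt d$. We first construct a protocol that estimates $R_z=((zI-H)^{-1})_{11}$ very accurately on $\mathcal G$.

Let $X$ and $Y$ be the real $m\times m$ forms of $(zI-H_1/\sqrt2)/(11\sqrt d)$ and $-H_2/(11\sqrt{2d})$. Their roundings to multiples of $1/\omega$ are a valid input to SUM. Put $h=\lceil3000\log^2d\rceil$.

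The processors maintain a common vector $g$, initially zero, and a common approximation $\rho$ to $e_1-(X+Y)g$. They obtain $\rho$ by exchanging $Xg$ and $Yg$ to $h$ binary places. While $\|\rho\|>2^{-h/2}$, they call the SUM protocol with $u=\rho/\|\rho\|$. They replace $g$ by $g+\|\rho\|w$ if $\|w\|\le2m^2$ and the new residual, computed in the same way, has norm at most $\frac45\|\rho\|$.

All the roundings change the new residual by $o(\|\rho\|)$, so every successful call is accepted. At most $2h$ acceptances are needed. We stop after $20h$ calls; by Hoeffding's inequality, the process is unfinished with probability at most $2^{-h}$. The first complex coordinate of $g/(11\sqrt d)$, projected onto the disk of radius $\sqrt d$, then estimates $R_z$ with expected error at most $4\sqrt d\,2^{-h/2}\le q^{-N/2}$. The total leakage is

$$\lambda'=O\big(h(\lambda+mh)\big).$$

Fix the public coins, and let $p_\tau(H_1,H_2)$ be the probability of transcript $\tau$, set to zero outside $\mathcal G$. This is a product function. Lemma 1 and Hölder's inequality give

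$$\sum_\tau\Big|\iint p_\tau\varphi\Big|\le\sum_\tau(\sup p_\tau)^{1/q'}\Big(\iint p_\tau\,d\gamma\,d\gamma\Big)^{1/q}\le2^{\lambda'/q'}\le2^{\theta^2\lambda'}.$$

Averaging over the public coins and allowing for the error of the estimate, we obtain

$$\Big|\iint_{\mathcal G}R_z\,\varphi\Big|\le\sqrt d\,2^{\theta^2\lambda'}+1 .$$

On $\mathcal G$, Cauchy's formula gives $(e^{isH})_{11}=\frac1{2\pi i}\oint e^{isz}R_z\,dz$. The contour has length $O(\sqrt d)$, and $|e^{isz}|=O(1)$ on it. By (2), the complement of $\mathcal G$ has $|\varphi|$-measure at most $4de^{-d/2}q^{N/2}=o(1)$. Lemma 2 now implies $d^3=O(d\,2^{\theta^2\lambda'})$. Hence $\lambda'=\Omega(d^2/\log d)$, and the theorem follows. □

## 4. Our Reduction

In this section, we use a solver for poorly attuned systems to solve SUM. Let $\Pi$ be a protocol as in Theorem 2, and put $m=2\lfloor n/12\rfloor$. Let $L$ be the larger of the cost of $\Pi$ and $\lceil m^2\log^2m\rceil$. We may assume that $L\le n^2l$, so $L$ is polynomial in $m$.

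Suppose that processor 1 holds $B\in\mathbb R^{m\times2m}$ and $Z_1\in\mathbb R^{m\times m}$, while processor 2 holds $C\in\mathbb R^{2m\times m}$ and $Z_2\in\mathbb R^{m\times m}$. They can form the system

$$A=\frac1{2\omega}\begin{bmatrix}B/\omega&-I/\omega&-Z_1/\omega\\ I&0&-C\\ 0&I&-Z_2\end{bmatrix},\qquad b=\begin{bmatrix}u\\0\\0\end{bmatrix}, \tag{3}$$

whose first block row belongs to processor 1 and whose other rows belong to processor 2. We extend it to order $n$ by an identity block, divide the added rows so that each processor has its half, and round toward zero to multiples of $2^{-l}$. Eliminating the first two block unknowns of (3) leaves a multiple of

$$F=BC-Z_1-Z_2 .$$

We will arrange for $F$ to be close to a very small multiple of $X+Y$.

Define

$$J=3\Big\lfloor\frac l{48\log\omega}\Big\rfloor,\qquad s_j=\omega^{-4j},\qquad\delta=\omega^{-4J-2},\qquad p=\log(1/\delta).$$

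Thus $J=\Theta(l/\log m)$ and $p=l/4+O(\log m)$. A *$j$-cube* is a half-open cell of the grid of mesh $s_j$ in a space of matrices. Put $\hat X=[X\ \ I]$ and $\hat Y=\begin{bmatrix}I\\Y\end{bmatrix}$, so that $\hat X\hat Y=X+Y$. In the procedure below, $U_1,U_2$ are private matrices with independent entries uniform on $[0,1)$, and $\Gamma_1,\Gamma_2$ are private matrices with independent standard Gaussian entries.

> EMBED $(X,Y,u)$
>
> **begin**
>
> *public coins:* choose independently and uniformly
> - $j\in\{J/3,\dots,2J/3\}$, and set $j':=J-j$;
> - $B^\circ$ with entries in $s_{j+1}\mathbb Z\cap[0,1)$;
> - $C^\circ$ with entries in $s_{j'+1}\mathbb Z\cap[0,1)$;
> - $M$ with entries in $[-\omega,\omega]$;
>
> *processor 1:*
> - $B:=B^\circ+(s_j/\omega)\hat X+s_{j+1}U_1$;
> - $Z_1:=\frac12B^\circ C^\circ+M+(B-B^\circ)C^\circ+(\delta/\omega)\Gamma_1$;
>
> *processor 2:*
> - $C:=C^\circ+(s_{j'}/\omega)\hat Y+s_{j'+1}U_2$;
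> - $Z_2:=\frac12B^\circ C^\circ-M+B^\circ(C-C^\circ)+(\delta/\omega)\Gamma_2$;
>
> each processor announces whether an entry of its $Z$ lies outside $[-2\omega,2\omega]$;
>
> **if** one does **then** halt;
>
> run $\Pi$ on (3), and write the first $4m$ components of its answer as $2\omega^2(v_1,v_2,v_3)$;
>
> exchange $w:=\delta v_3$, with entries clipped to $[-\omega,\omega]$ and rounded to multiples of $1/\omega$;
>
> **end.**

**Lemma 3:** EMBED solves $\mathrm{SUM}(m)$ with probability at least $2/3-o(1)$.

*Proof:* Since $s_js_{j'}/\omega^2=\delta$, we have $(B-B^\circ)(C-C^\circ)=\delta(X+Y+E)$, where the entries of $E$ are at most $6m\omega^{-3}$ in absolute value. Expanding the definitions gives

$$F=\delta(X+Y+E)-(\delta/\omega)(\Gamma_1+\Gamma_2). \tag{4}$$

With probability $1-o(1)$, the procedure does not halt and $\|F/\delta-(X+Y)\|\le m^{-3}$. Block elimination then shows that $\|A^{-1}\|\le m^{O(1)}2^p\le2^{2l/5}$, both before and after rounding. Hence $\Pi$ receives a valid input and succeeds with probability at least $2/3$.

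A successful answer has norm $O(2^{2l/5})$, so its residual $(\rho_1,\rho_2,\rho_3)$ in the unrounded system has norm at most $3/5+o(1)$. Now

$$Fv_3-u=\rho_1-B\rho_2/\omega+\rho_3/\omega,$$

and so $\|Fv_3-u\|\le3/5+o(1)$. It follows that $\|\delta v_3\|\le2m^2$ and $\|(X+Y)w-u\|\le3/5+o(1)$. □

## 5. Analysis of the Leakage

EMBED communicates as much as $\Pi$ does, but we now show that little of this communication concerns $X$ and $Y$. The matrix $X$ affects processor 1's input in two ways. It moves $B$ at a randomly chosen scale, and this effect can be averaged over the scales. It also moves $Z_1-BC$ at scale $\delta$, which is the same for every $j$. The following lemma controls the second effect. It says that, for nearly every $C$, a fixed set cannot be much more likely at one displacement than it is on average over a suitable family of displacements.

**Lemma 4:** There are matrices $z_1,\dots,z_r\in\mathbb R^{m\times m}$, depending only on $m$, $l$, and $L$, with $\log r=O((L/l+m)\log m)$ and with the following property. Let $S$ be a measurable set of pairs $(B,Z)$ in which the entries of $Z$ lie in $[-2\omega,2\omega]$. Let $Q\subset\mathbb R^{m\times2m}$ be a cube of side $s\ge\delta^{2/3}$. Define

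$$f_C(W)=\Pr\big[(B',\,B'C+W+(\delta/\omega)\Gamma')\in S\big],\qquad\bar f_C(W)=\mathbb E\,f_C\big(W+\delta(z_\mu+y)\big),$$

where $B'$ is uniform on $Q$, $\Gamma'$ is standard Gaussian, $\mu$ is uniform on $\{1,\dots,r\}$, and $y$ is uniform on $[-\omega^2,\omega^2]^{m\times m}$, all independently. If $C$ is uniform on $[0,1)^{2m\times m}$, and $W$ is independent of $C$ with density at most 1, then

$$\Pr\big[f_C(W)>r\bar f_C(W)+2^{-3L}\big]\le2^{-11L}.$$

*Proof:* (see Appendix A)

Fix $u$ and the coins of $\Pi$, which we may take to be public. Before the exchange of $w$, EMBED follows a deterministic protocol tree of depth at most $L+2$. A node $v$ is reached exactly when $(B,Z_1)\in S_v$ and $(C,Z_2)\in T_v$, for certain measurable sets $S_v$ and $T_v$. Given the public coins, let $a_v$ and $b_v$ be the probabilities of these two independent events. Processor 1 can compute $a_v$, and processor 2 can compute $b_v$.

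We compare $a_v$ with a quantity that depends on the public coins alone. Let $B'$ be uniform on the $j$-cube containing $B^\circ$, and put

$$Z^\circ(B')=\tfrac12B^\circ C^\circ+M+(B'-B^\circ)C^\circ .$$

Let $y'$ have independent entries uniform on $[-\omega^2-5m\omega,\ \omega^2+5m\omega]$, and define

$$\bar a_v=\Pr\big[(B',\ Z^\circ(B')+(\delta/\omega)\Gamma'+\delta(z_\mu+y'))\in S_v\big].$$

Transposing all matrices interchanges the roles of the two processors, and we define $\bar b_v$ by this symmetry.

**Lemma 5:** There is a $\lambda_0=O((L/l+m)\log m)$ such that, for all $X$ and $Y$, the leaf $\tau$ that is reached satisfies $a_\tau\le2^{\lambda_0}\bar a_\tau$ with probability at least $19/20$. The same holds for $b_\tau$ and $\bar b_\tau$.

*Proof:* By symmetry, it is enough to consider $a_\tau$. Put

$$W=-Z_2-\delta(X+Y)+(\delta/\omega)\Gamma_2,\qquad\Gamma=\Gamma_1-\omega E .$$

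Equation (4) becomes

$$Z_1=BC+W+(\delta/\omega)\Gamma. \tag{5}$$

For fixed $X$ and $Y$, the tuple $(j,B,C,\Gamma_2,Z_2,\Gamma)$ determines every variable of EMBED. In particular, $B^\circ+(s_j/\omega)\hat X$ is the corner of the $(j+1)$-cube containing $B$.

Call the law of this tuple *ideal* if its components are independent, $j$ is uniform on its range, $B$ and $C$ are uniform on their unit cubes, $Z_2$ is uniform on $[-\omega,\omega]^{m\times m}$, and $\Gamma_2,\Gamma$ are standard Gaussian. The true law is within $o(1)$ of the ideal law in total variation. To see this, reveal the components in the order listed. Then $B$ and $C$ are uniform on cubes shifted by at most $1/\omega$ per entry. Except with probability $o(1)$, $Z_2$ is uniform on its cube shifted by $O(m)$ per entry. Finally, $\Gamma$ is a Gaussian shifted by a matrix of Frobenius norm at most $6m^2\omega^{-2}$. We may therefore work under the ideal law.

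Let $\mathcal B=(C,\Gamma_2,Z_2)$. Let $\pi_k$ be the conditional probability of the observed leaf $\tau$, given $\mathcal B$ and the $k$-cube containing $B$. By (5), neither $\tau$ nor $\pi_k$ depends on $j$. We pass from $a_\tau$ to $\bar a_\tau$ in four steps.

*Step 1.* Condition on $j$, $\mathcal B$, and the $(j+1)$-cube containing $B$. This fixes the public coins. The true and ideal conditional laws of $(B,Z_1)$ differ only by the Gaussian shift $\omega E$, and so by $o(1)$ in total variation. They give a leaf consistent with $\mathcal B$ the probabilities $a_\tau$ and $\pi_{j+1}$, respectively. The leaves with $a_\tau>2\pi_{j+1}$ have total ideal probability at most this variation distance. Hence $a_\tau\le2\pi_{j+1}$ with probability $1-o(1)$.

*Step 2.* The numbers $\mathbb E\log(\pi_{k+1}/\pi_k)$ are conditional mutual informations. They are nonnegative, and by the chain rule their sum is at most $L+2$. Moreover, $\Pr[\pi_{k+1}<2^{-t}\pi_k]\le2^{-t}$ for $t\ge0$, so the negative part of each logarithm has mean at most 2. Since $j$ is independent and uniform on more than $J/3$ values, the positive part of $\log(\pi_{j+1}/\pi_j)$ has mean at most $3(L+2)/J+2$. By Markov's inequality, with probability at least $24/25$,

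$$\pi_{j+1}\le2^{O(L/J+1)}\pi_j .$$

*Step 3.* Let $Q$ be the $j$-cube containing $B$; its side is at least $\delta^{2/3}$. By (5), $\pi_j$ is the value $f_C(W)$ of Lemma 4 for $S=S_\tau$. The variables $Q$, $C$, and $W$ are independent, and $W$ has density at most 1. We apply Lemma 4 to all leaves at which EMBED has not halted, and take a union bound over these at most $2^{L}$ leaves. A halt has probability $o(1)$, and $\Pr[\pi_j<2^{-2L}]\le2^{2-L}$. Hence, with probability $1-o(1)$,

$$\pi_j\le2r\bar f_C(W).$$

*Step 4.* With probability $1-O(m^2/\omega)$, the cube $Q$ contains $B^\circ$. For every $B'\in Q$,

$$B'C+W=Z^\circ(B')+(B'-B^\circ)(C-C^\circ)-\delta(X+Y),$$

and the last two terms together have entries at most $5m\omega\delta$ in absolute value. Thus, for each $B'$, the cube over which $y$ ranges in $\bar f_C(W)$ is carried by a translation into the cube over which $y'$ ranges in $\bar a_\tau$. The ratio of their volumes is $(1+5m/\omega)^{m^2}\le2$. Hence $\bar f_C(W)\le2\bar a_\tau$.

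Together, the four steps give $a_\tau\le8r\,2^{O(L/J+1)}\bar a_\tau$ with probability at least $24/25-o(1)$. □

Lemma 5 concerns typical runs, while leakage concerns all runs. The processors can, however, recognize an exceptional run and abandon it.

**Theorem 4:** There is a protocol that solves $\mathrm{SUM}(m)$ with probability at least $1/2$ and has leakage $O((L/l+m)\log m)$.

*Proof:* Put $\Lambda=100\cdot2^{\lambda_0}$. Modify EMBED so that processor 1 sends a special halting symbol whenever it is about to move to a node $v$ with $a_v>\Lambda\bar a_v$. Processor 2 does likewise when $b_v>\Lambda\bar b_v$.

Fix the public coins. For all $X$ and $Y$, the modified protocol reaches $v$ with probability at most $\Lambda^2\bar a_v\bar b_v$. The product $\bar a_v\bar b_v$ is the probability of reaching $v$ under a fixed distribution of inputs, so these products sum to at most 1 at each depth. Before the exchange of $w$, a transcript is identified by its last node. The leakage is therefore at most $2\log\Lambda+\log(L+3)$, and the exchange of $w$ adds $O(m\log m)$.

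It remains to bound the probability of the new halts. In the unmodified protocol, processor 1 moves from $v$ to a child $v'$ with probability $a_{v'}/a_v$, and the moves of processor 2 change neither $a_v$ nor $\bar a_v$. Hence $\bar a_v/a_v$ is a nonnegative supermartingale. If it ever falls below $1/\Lambda$, it ends below $2^{-\lambda_0}$ with conditional probability at least $99/100$. By Lemma 5, processor 1 causes a new halt with probability at most $5/99$, and so does processor 2. By Lemma 3, the probability of success is at least $2/3-10/99-o(1)>1/2$. □

*Proof of Theorem 2:* Theorems 3 and 4 give $(L/l+m)\log m=\Omega(m^2/\log^3m)$, and hence $L=\Omega(m^2l/\log^4m)$. Since $l\ge\log^7n$, this exceeds $\lceil m^2\log^2m\rceil$. Therefore $L$ is the cost of $\Pi$. □

## 6. Analysis of Other Models

A circuit designer is free to distribute the entries otherwise than by rows. In this section, we show that this freedom is of little help, and we draw some consequences. We continue to assume that $\log^7n\le l\le n^c$.

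**Theorem 5:** Let the $n^2$ positions of $A$ be divided in any fixed way that gives each processor at least one third of them. Then $\mathrm{LIN}(n,l)$ requires $\Omega(n^2l/\log^6n)$ bits, even when all entries are multiples of $2^{-l}$.

*Proof:* Put $k=\lceil6\log n\rceil$ and $n'=\lfloor n/(2k+1)\rfloor$. Permute the rows and the columns at random, and consider the first $k$ diagonal blocks of order $n'$. Fix a processor and a position within a block. In each successive block, that position belongs to that processor with conditional probability at least $1/3-2k/n\ge1/4$. Since $2n^2(3/4)^k<1$, some pair of permutations gives each processor every position in at least one block.

Let $A'x'=b'$ be a system of order $n'$ of the kind described in Theorem 2. Write $A'=\sum_{t=1}^kA_t$, placing each entry in a block where its position belongs to the processor that knows it. Form the system

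$$A_tx_t-v_t=0,\qquad x_t-x=0\qquad(1\le t\le k),\qquad\eta\sum_tv_t=b',$$

where $\eta=2^{-\lceil3\log n\rceil}$. Put the $A_t$ in the chosen blocks, and extend by an identity block. All other entries are constants known to both processors.

The inverse of this matrix has norm at most $n^{O(1)}2^{2l/5}$, so the promise holds by (1). If a solution has residual norm at most $\|b'\|/2$, substitution gives $\|A'(\eta x)-b'\|\le(1/2+o(1))\|b'\|$. Theorem 2, applied at order $n'$, completes the proof. □

Three consequences follow.

*VLSI circuits.* Consider a circuit in Thompson's model [T79] that solves these systems, with entries given to $l$ binary places. Suppose that it is *word-local*: each entry is read once, at one fixed port, and each component of $x$ leaves at one fixed port. If some port reads more than a third of the entries of $A$, the time is $\Omega(n^2l)$. Otherwise, a cut through $O(\sqrt{\text{area}})$ wires induces a partition as in Theorem 5. In either case,

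$$\text{area}\times\text{time}^2=\Omega(n^4l^2/\log^{12}n).$$

*Multipass algorithms.* Suppose that an algorithm solves these systems by reading the rows in order $P$ times, with $S$ bits of memory, and then reporting $x$. It yields a protocol of cost at most $2PS$. Hence $PS=\Omega(n^2l/\log^4n)$.

*Convex minimization.* Tsitsiklis and Luo [TL87] asked how many bits two processors need to minimize $f_1+f_2$ over a cube to within $\varepsilon$, when each knows one convex Lipschitz function. Their lower bound was linear in $n$ and their upper bound quadratic. Given a system as in Theorem 2, let $A_t,b_t$ now denote the rows of processor $t$ and the corresponding part of $b$, and put

$$f_t(y)=\|A_ty-2^{-l/2}b_t\|^2/(4n^3),\qquad y\in[-1,1]^n .$$

These functions are 1-Lipschitz, and their sum has minimum zero. If $y$ minimizes the sum to within $\varepsilon=2^{-2l}$, then $2^{l/2}y$ has relative residual at most $1/2$. For such $\varepsilon$, therefore, $\Omega(n^2\log(1/\varepsilon)/\log^4n)$ bits are necessary even when both functions are quadratic.

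## Appendix A

*Proof of Lemma 4:* We first show that exponentials whose frequency matrix is nearly of low rank can be interpolated from few points. We then show that all other frequencies contribute negligibly to $f_C$.

*To construct the points $z_\mu$:* Put $k=\lceil60L/(pm)\rceil$ and $\mathcal K=[-\omega^2,\omega^2]^{m\times m}$. Let

$$\mathcal F=\{\Theta\in\mathbb R^{m\times m}:\ \|\Theta\|_F\le5\omega\sqrt L,\ \ \sigma_k(\Theta)\le\delta^{1/6}\},$$

where $\sigma_k$ is the $k$th largest singular value, taken to be zero if $k>m$. By the singular value decomposition, each $\Theta\in\mathcal F$ equals $\Theta_0+\Theta_1$, where $\Theta_0$ has rank at most $k$ and, for all $y\in\mathcal K$,

$$|\langle\Theta_0,y\rangle|\le5m\omega^3\sqrt L,\qquad|\langle\Theta_1,y\rangle|\le\delta^{1/7}.$$

Replace $e^{i\langle\Theta_0,y\rangle}$ by the first $T_0=\lceil30m\omega^3\sqrt L+11L\rceil$ terms of its exponential series, and $e^{i\langle\Theta_1,y\rangle}$ by the first $T_1=\lceil77L/p\rceil$ terms. For real $x$, the remainder of $e^{ix}$ after $T$ terms is at most $|x|^T/T!$. Each replacement thus has error at most $2^{-11L}$, and their product is within $2^{-10L}$ of $e^{i\langle\Theta,y\rangle}$ on $\mathcal K$.

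Write $\Theta_0=P_1P_2^T$ with $P_1,P_2\in\mathbb R^{m\times k}$. The first truncated series is a polynomial in the $2km$ entries of $P_1$ and $P_2$, of degree less than $T_0$ in each. As a function of $y$, it therefore lies in a fixed space of dimension at most $T_0^{2km}$. The second is a polynomial in $y$ of degree less than $T_1$. All the products lie in one space $\mathcal V$ of continuous functions on $\mathcal K$, whose dimension $r$ satisfies

$$r\le T_0^{2km}(m^2+1)^{T_1},\qquad\log r=O((L/l+m)\log m).$$

In particular, $r+1\le2^L$.

Choose $z_1,\dots,z_r\in\mathcal K$ to maximize the modulus of the determinant of a basis of $\mathcal V$ evaluated at these points. By Cramer's rule, there are continuous functions $c_\mu$, with $|c_\mu|\le1$ on $\mathcal K$, such that $g(y)=\sum_\mu c_\mu(y)g(z_\mu)$ for all $g\in\mathcal V$. With $y$ uniform on $\mathcal K$, define

$$\chi(\Theta)=1-\mathbb E_y\sum_\mu c_\mu(y)\,e^{i\langle\Theta,z_\mu-y\rangle}.$$

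Then

$$|\chi|\le r+1\ \text{ everywhere},\qquad|\chi|\le(r+1)2^{-10L}\ \text{ on }\mathcal F. \tag{6}$$

*To reduce the lemma to a mean-square estimate:* Put

$$e_C(W)=f_C(W)-\mathbb E_y\sum_\mu c_\mu(y)\,f_C\big(W+\delta(z_\mu-y)\big).$$

Since $f_C\ge0$ and $y$ is symmetric, $f_C\le r\bar f_C+|e_C|$. It suffices to prove that

$$\mathbb E_C\int|e_C(W)|^2\,dW\le2^{-17L}, \tag{7}$$

for then Markov's inequality gives $\Pr[|e_C(W)|>2^{-3L}]\le2^{-11L}$.

*To prove (7):* We use the unitary Fourier transform in $W$, so that $\hat e_C(\xi)=\chi(\delta\xi)\hat f_C(\xi)$. Let $\beta_B$ be the transform of the indicator of $\{Z:(B,Z)\in S\}$. With $B$ uniform on $Q$,

$$\hat f_C(\xi)=e^{-\|\delta\xi\|_F^2/(2\omega^2)}\,\Phi_C(\xi),\qquad\Phi_C(\xi)=\mathbb E_B\big[\beta_B(\xi)e^{i\langle\xi,BC\rangle}\big].$$

Put $\nu(\xi)=\mathbb E_B|\beta_B(\xi)|^2$. Then $|\Phi_C|^2\le\nu$, and Plancherel's theorem gives $\int\nu\le(4\omega)^{m^2}$.

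In dimension $2m^2$, the uniform density on a cube of side $s$ is at most $(2\pi e)^{m^2}$ times the Gaussian density of variance $s^2$ centered at any point of the cube. We apply this first to $C$, and then to an independent copy $B'$ of $B$. In the second step we also use $2|\beta_B\beta_{B'}|\le|\beta_B|^2+|\beta_{B'}|^2$. This gives

$$\begin{aligned}\mathbb E_C|\Phi_C(\xi)|^2&\le(2\pi e)^{m^2}\,\mathbb E_{B,B'}\Big[\beta_B(\xi)\overline{\beta_{B'}(\xi)}\,e^{-\|(B-B')^T\xi\|_F^2/2}\Big]\\&\le(2\pi e)^{2m^2}\,\nu(\xi)\,\det(I+s^2\xi\xi^T)^{-m}.\end{aligned}\tag{8}$$

There are now three cases for $\Theta=\delta\xi$.

*Case 1* ($\Theta\in\mathcal F$): By (6), $|\chi(\Theta)|^2\le(r+1)^22^{-20L}$.

*Case 2* ($\|\Theta\|_F>5\omega\sqrt L$): The square of the Gaussian factor in $\hat f_C$ is at most $e^{-25L}\le2^{-20L}$.

*Case 3* ($\sigma_k(\Theta)>\delta^{1/6}$): Here $s\,\sigma_k(\xi)\ge\delta^{-1/6}$, so the last factor in (8) is at most $\delta^{km/3}\le2^{-20L}$.

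In every case, $\mathbb E_C|\hat e_C(\xi)|^2\le(2\pi e)^{2m^2}(r+1)^22^{-20L}\nu(\xi)$. Since $L\ge m^2\log^2m$, we have $(2\pi e)^{2m^2}(4\omega)^{m^2}\le2^L$. Integration over $\xi$ gives (7). □
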